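# COMPUTING k CENTERS OVER STREAMING DATA: WHEN k MUST BE SMALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the cost of a streaming approximation scheme for the Euclidean $k$-center problem in high dimensions. For every $k\geqslant2$ and every sufficiently small $\varepsilon$, a randomized $(1+\varepsilon)$-approximation algorithm with $p$ passes and $s$ bits of memory must have $ps\geqslant k^{\Omega(k/\varepsilon)}$. The bound is unconditional, holds in dimension polynomial in $k$ and $1/\varepsilon$, and is optimal up to the constant in the exponent. We also show that $k^{\Theta(k/\varepsilon)}$ input points are necessary and sufficient to certify the optimal radius within factor $1+\varepsilon$, whereas $\Theta(1/\varepsilon)$ points do so for $k=1$. Factor $1.03$ already requires $ps=\Omega(2^k)$. In a single pass and in dimension $O(\log k)$, every factor below $1+1/\sqrt2$ requires $\Omega(k^2)$ bits, and factor $1.22$ requires $\Omega(k^{10})$ bits.

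*Keywords*: Streaming algorithms; $k$-center; lower bounds; coresets.

## 1. Introduction

The Euclidean *$k$-center problem* asks for the smallest radius $r_k(P)$ such that $k$ balls of that radius cover a given set $P$ of $n$ points in $\mathbb R^d$. When $P$ arrives as a stream, one would like to approximate it with memory polynomial in $k$ and $d$.

Ahn *et al.* [2] studied this problem for small $k$. They asked whether factor 2 or less is attainable with space polynomial in $d$, and suspected that stronger lower bounds hold for several centers than for one. This raises a basic question. Is a small $k$ merely convenient, or does accurate clustering of a stream require it?

For one center, a few additional passes give any desired accuracy in polynomial space. For $k$-median and $k$-means, a single pass gives factor $1+\varepsilon$ in space polynomial in $k$, $d$, $1/\varepsilon$ and $\log n$ [9]. We show that $k$-center admits no such scheme, even with polynomially many passes and unlimited computation, and we find the correct order of the exponent.

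**Previous work in the static setting.** Call $S\subseteq P$ an *$\varepsilon$-certificate* if $r_k(P)\leqslant(1+\varepsilon)r_k(S)$. This is a weak form of coreset. For example, $S$ is a certificate whenever its optimal balls, expanded by $1+\varepsilon$, cover $P$. For $k=1$, the worst-case size of a smallest certificate is $\Theta(1/\varepsilon)$, independently of $d$ [4, 7, 15].

For general $k$, Bădoiu, Har-Peled and Indyk [5] repeatedly select a farthest point and guess its cluster. With the analysis of Bădoiu and Clarkson [3], this gives factor $1+\varepsilon$ in time $k^{O(k/\varepsilon)}dn$. The successful sequence of guesses uses only $O(k/\varepsilon)$ points. These points need not form a certificate, because they may have a better partition than the guessed one. The known hardness results [6, 10, 19] concern running time and rest on complexity assumptions.

**Previous work on data streams.** Guha [12] and McCutchen and Khuller [18] obtained factor $2+\varepsilon$ in one pass with $O((dk/\varepsilon)\log(1/\varepsilon))$ space. Ahn *et al.* [2] removed the logarithm at the price of a factorial dependence on $k$. Kim and Ahn [16] reached $1.8+\varepsilon$ for two Euclidean centers. Zarrabi-Zadeh [20] obtained $1+\varepsilon$ with $O(k/\varepsilon^d)$ space.

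For $k=1$ and space polynomial in $d$, Agarwal and Sharathkumar [1] ruled out single-pass factors below $(1+\sqrt2)/2$, and Chan and Pathak [8] proved an upper bound of $1.22$. Giliberti, Hajiaghayi and Monemizadeh [11] recently showed that the threshold is $2/\sqrt e\approx1.213$. These lower bounds do not extend to many passes, and do not measure the dependence on $k$. For interactive protocols, Zhang [21] proved that factors below 2 require $\Omega(k)$ bits per party. We know of no earlier multi-pass lower bound that is superpolynomial in $k$, $d$ and $1/\varepsilon$.

**Our results.** Our main result is that factor $1+\varepsilon$ requires the product of passes and space to be $k^{\Omega(k/\varepsilon)}$, for every $k\geqslant 2$ (Theorem 2). It holds even for estimating the radius, and for arbitrary two-party protocols. Thus the enumeration of [3, 5] is optimal in these models, up to the constant in the exponent (Theorem 3). In particular, adding a second center changes the dependence on $1/\varepsilon$ from polynomial to exponential. The same construction determines the size of certificates, and gives a dimension-free Helly-type theorem for covering by $k$ balls (Corollary 1).

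We also prove a bound of $\Omega(2^k)$ for the explicit factor $1.03$ (Theorem 1). Finally, we raise the single-pass lower bound on the factor from $1.213$ to $1.707$ for all algorithms with space $k^{2-\Omega(1)}\operatorname{poly}(d,\log n)$, and give larger space bounds for smaller factors (Theorem 4). Table 1 lists the results.

Table 1. Lower bounds in bits, for $p$ passes and space $s$.

| Factor | Passes | Lower bound | Dimension |
|---|---|---|---|
| $1+\varepsilon$ | any | $ps\geqslant k^{\Omega(k/\varepsilon)}$ (tight) | $O(\varepsilon^{-3}k\log k)$ |
| $1.03$ | any | $ps=\Omega(2^k)$ | $O(k)$ |
| $1.22$ | 1 | $s=\Omega(k^{10})$ | $O(\log k)$ |
| $1.47$ | 1 | $s=\Omega(k^3)$ | $O(\log k)$ |
| below $1+1/\sqrt2$ | 1 | $s=\Omega(k^2)$ | $O(\log k)$ |

## 2. Preliminaries

We write $|x|$ for the Euclidean norm and $[k]=\{1,\ldots,k\}$. Centers may be placed anywhere, and a stream may repeat points. An *$\alpha$-approximation algorithm* returns a number in $[r_k(P),\alpha r_k(P)]$ with probability at least $2/3$. We make no assumption about how it uses its memory. An algorithm that returns only centers can compute their radius in one more pass.

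Recall that the center $c$ of the smallest ball enclosing a finite set $S$ is the mean of a probability distribution on the points of $S$ on its boundary. Averaging squared distances over this distribution shows that any ball with center $z$ and radius $r$ containing $S$ satisfies
$$r^2\geqslant r_1(S)^2+|z-c|^2. \tag{1}$$
This distribution has variance $r_1(S)^2$, and no distribution on $S$ has larger variance. Hence
$$r_1(S)^2=\max_\mu\ \tfrac12\sum_{x,y\in S}\mu(x)\mu(y)|x-y|^2, \tag{2}$$
where $\mu$ ranges over the probability distributions on $S$.

We call a point $q\in P$ *$\alpha$-critical* if $r_k(P)>\alpha\, r_k(P\setminus\{q\})$.

**Lemma 1.** *Suppose that $P\subset\mathbb R^d$ has $N$ points that are $\alpha$-critical. Then every $(\alpha-1)$-certificate of $P$ has at least $N$ points, and every $\alpha$-approximation algorithm in $\mathbb R^d$ with $p$ passes and $s$ bits has $ps=\Omega(N)$.*

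**Proof.** Since $r_k$ is monotone under inclusion, a certificate must contain the set $Q$ of these critical points.

Let Alice and Bob hold sets $X,Y\subseteq Q$. Deciding whether $X\cap Y=\emptyset$ with error at most $1/3$ requires $\Omega(N)$ bits of communication, regardless of the number of rounds [14]. Alice supplies $P\setminus X$ as the first part of a stream, and Bob supplies $Q\setminus Y$ as the second. The resulting set is $P\setminus(X\cap Y)$. If $X\cap Y=\emptyset$, a correct output is at least $r_k(P)$. If $q\in X\cap Y$, it is at most $\alpha r_k(P\setminus\{q\})<r_k(P)$. The players simulate the algorithm with at most $2ps$ bits. □

The next lemma lets us use as many orthogonal directions as we like.

**Lemma 2.** *For every finite Euclidean set $P$ and $0<\eta<1$, there is a map $\varphi$ from $P$ to a space of dimension $O(\eta^{-2}\log|P|)$ such that $r_k(S)\leqslant r_k(\varphi(S))\leqslant(1+\eta)r_k(S)$ for all $S\subseteq P$. In particular, $\alpha(1+\eta)$-critical points are mapped to distinct $\alpha$-critical points.*

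**Proof.** The Johnson–Lindenstrauss lemma [13] gives a map into this dimension that multiplies each distance by a factor in $[1,1+\eta]$. By (2), it does the same to $r_1$ of each subset. Finally, $r_k(S)$ is the minimum, over partitions of $S$ into at most $k$ parts, of the largest $r_1$ of a part. □

**Overview.** By Lemma 1, we need sets with many critical points. In Sec. 3 we arrange $k$ balls in a chain. Each ball must leave a point for its successor to cover, and has two choices of which point to leave. That point records all the choices made so far. Chains of interacting clusters are familiar from hardness reductions such as [10]. Here the number of possible signals doubles at every link.

In Sec. 4 we increase the number of choices per ball to $k^{\Omega(1/\varepsilon)}$ on average. To do this, we translate disjunctions of linear inequalities into points. Section 5 treats a single pass, and Sec. 6 states what remains open.

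## 3. The Multi-Pass Problem: The Case of Factor 1.03

**Construction.** Take orthonormal vectors $u_\emptyset$ and $g_\sigma$, where $\sigma$ ranges over the binary strings of length less than $k$. Define
$$u_{\sigma0}=\frac{-u_\sigma+g_\sigma}{\sqrt2},\qquad u_{\sigma1}=\frac{-u_\sigma-g_\sigma}{\sqrt2}.$$
By induction, the vectors $u_\sigma$ for strings of any one length are orthonormal. Moreover, $\langle u_\sigma,u_{\sigma0}\rangle=\langle u_\sigma,u_{\sigma1}\rangle=-1/\sqrt2$.

Let $U$ be the span of these vectors. We work in $\mathbb R\oplus U\oplus\mathbb R^{100k}$, with standard basis $e_1,\ldots,e_{100k}$ in the last summand. Put
$$L=1.088,\qquad c=0.88,\qquad a=0.2,\qquad m=0.43.$$
The set $P$ consists of

- a point $q_\sigma=(jL,\ cu_\sigma,\ 0)$ for each string $\sigma$ of length $j$, $0\leqslant j\leqslant k$;
- for each $j\in[k]$, a group of *anchors* $(jL-m,\ 0,\ \sqrt{0.96}\,e_i)$, $i\in[100k]$.

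We call the length of $\sigma$ the *level* of $q_\sigma$.

**Lemma 3.** *If $\sigma$ has length $k$, then $r_k(P\setminus\{q_\sigma\})\leqslant1$.*

**Proof.** Let $\sigma_j$ be the prefix of $\sigma$ of length $j$, and put the $j$-th center at $(jL-m,-au_{\sigma_j},0)$. Its squared distance to each anchor of group $j$ is $a^2+0.96=1$. Its squared distance to each point of level $j$ other than $q_{\sigma_j}$ is $m^2+a^2+c^2=0.9993$. Its squared distance to $q_{\sigma_{j-1}}$ is
$$(L-m)^2+a^2+c^2-\sqrt2\,ac<0.999.$$
So the $k$ unit balls cover every point except $q_\sigma$. □

**Lemma 4.** *We have $r_k(P)>1.031$.*

**Proof.** Suppose that $k$ balls of radius $1.031$ cover $P$. For each $j$, some ball $B_j$ contains 100 anchors of group $j$. These anchors form a regular simplex of squared radius $0.96\cdot0.99$. By (1), the first coordinate of the center of $B_j$ differs from $jL-m$ by at most $(1.031^2-0.9504)^{1/2}<0.34$.

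Thus $B_1,\ldots,B_k$ are distinct, so they are all the balls of the cover. Every point of $B_j$ has first coordinate in $[jL-1.81,\ jL+0.95]$. Hence $B_j$ can meet only levels $j-1$ and $j$.

The points $q_\sigma,q_{\sigma0},q_{\sigma1}$ form an acute isosceles triangle with base $\sqrt2c$ and height $H$, where $H^2=L^2+c^2(1+1/\sqrt2)^2=3.4405\ldots$. Their smallest enclosing ball has radius
$$\frac{H^2+c^2/2}{2H}>1.031.$$
Consequently, if $B_j$ contains a point $q_\sigma$ of level $j-1$, then one of $q_{\sigma0},q_{\sigma1}$ lies outside $B_j$, and must lie in $B_{j+1}$. Since $q_\emptyset\in B_1$, induction gives a point of level $k$ that lies in no ball. □

So $P$ has $2^k$ points that are $1.031$-critical, and $\log|P|=O(k)$. Lemmas 1 and 2 give the following.

**Theorem 1.** *In dimension $O(k)$, every $1.03$-approximation algorithm for the $k$-center problem with $p$ passes and $s$ bits has $ps=\Omega(2^k)$.*

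## 4. The Multi-Pass Problem: The Case of Factor $1+\varepsilon$

Throughout this section, $k\geqslant2$.

### 4.1. *From clauses to points*

Let $w_1,\ldots,w_k$ be unknown vectors in a Euclidean space $U$. We use three kinds of *clauses*. In each, $x\in U$ is a unit vector and $\theta\in[-2,2]$.

- A *single clause* says that $\langle x,w_j\rangle\geqslant\theta$, for a specified $j$.
- A *shared clause* says that $\langle x,w_j\rangle\geqslant\theta$ for at least one $j\in[k]$.
- A *link clause* says that $\langle x,w_j\rangle\geqslant0$ or $\langle x,w_{j+1}\rangle\geqslant1$, for a specified $j<k$.

Thus each clause is a disjunction of inequalities $\langle x,w_j\rangle\geqslant\theta_j$ over an index set $J\subseteq[k]$.

A finite system of clauses is *$\delta$-infeasible* if it has no solution even after every threshold $\theta_j$ is lowered by $\delta$. A clause is *essential* if all the other clauses, with their original thresholds, have a common solution with $|w_j|^2\leqslant3$ for all $j$.

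**Lemma 5.** *Let $0<\delta\leqslant1$. If a $\delta$-infeasible system has $M$ clauses, of which $N$ are essential, then some set of at most $M+k^2$ points has $N$ points that are $(1+\delta^2/700)$-critical.*

**Proof.** We work in $\mathbb R^k\oplus U$, with standard basis $f_1,\ldots,f_k$ in the first summand. Put $o_j=4f_j$ and $h=\delta/6$. The set $P$ contains the anchors
$$a_{jj}=(o_j+5f_j,\ 0),\qquad a_{ji}=(o_j-5f_i,\ 0)\quad(i\ne j).$$
For each clause, it also contains a point $(b,\ell x)$ such that
$$|b-o_j|^2+\ell^2=25+2h\ell\theta_j\qquad\text{for every }j\in J. \tag{3}$$
We choose this point as follows.

- For a single clause, $b=o_j$ and $\ell=h\theta+\sqrt{25+h^2\theta^2}>4$.
- For a shared clause, $b=0$ and $\ell=h\theta+\sqrt{9+h^2\theta^2}>2$.
- For a link clause, $b=(1-\lambda)o_j+\lambda o_{j+1}$, where $\lambda=\frac12-\frac{h\ell}{32}$. We choose $\ell\in(4,5)$ so that $32\lambda^2+\ell^2=25$, which is possible by continuity. This is (3) for $j$. It implies (3) for $j+1$, because $32(1-\lambda)^2=32\lambda^2+2h\ell$.

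We first turn solutions into covers. Suppose that $|w_j|^2\leqslant3$ for all $j$, and put the $j$-th center at $(o_j,hw_j)$. Its squared distance to each $a_{ji}$, including $a_{jj}$, is at most $25+3h^2$. By (3), its squared distance to the point of a clause with $j\in J$ is
$$25+2h\ell\bigl(\theta_j-\langle x,w_j\rangle\bigr)+h^2|w_j|^2.$$
So balls of squared radius $25+3h^2=25+\delta^2/12$ cover the anchors and the points of all satisfied clauses.

We next turn covers into approximate solutions. Put $\Delta=h\delta=\delta^2/6$, and suppose that $k$ balls of squared radius $25+\Delta$ cover $P$. Two points in one ball have squared distance less than 101. The anchors $a_{jj}$ have pairwise squared distance 162, so we can number the balls so that $a_{jj}\in B_j$.

For $l\ne j$ we have $|a_{ji}-a_{ll}|^2\geqslant122$, and therefore $a_{ji}\in B_j$. For $l\notin J$, the point of a single or link clause has squared distance
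$$|b|^2+81+\ell^2\geqslant8+81+16=105$$
from $a_{ll}$. Hence the point of every clause lies in a ball $B_j$ with $j\in J$.

Write the center of $B_j$ as $(o_j+y_j,hw_j)$. This defines vectors $w_1,\ldots,w_k$. Since $B_j$ contains its anchors,
$$\langle y_j,f_j\rangle\geqslant-\Delta/10,\qquad \langle y_j,f_i\rangle\leqslant\Delta/10\quad(i\ne j).$$
Consider a clause whose point lies in $B_j$, with $j\in J$. The vector $b-o_j$ is $0$, or $-4f_j$, or $4\mu(f_i-f_j)$ with $i\neq j$ and $0\leqslant\mu\leqslant1$. In each case $\langle y_j,b-o_j\rangle\leqslant0.8\Delta$. Expanding the squared distance from the center to the point and using (3), we get
$$25+\Delta\ \geqslant\ 25+2h\ell\bigl(\theta_j-\langle x,w_j\rangle\bigr)-1.6\Delta.$$
Since $\ell>2$, this gives $\langle x,w_j\rangle\geqslant\theta_j-\Delta/h=\theta_j-\delta$. All clauses therefore hold with lowered thresholds, a contradiction.

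We have shown that $r_k(P)^2>25+\delta^2/6$, and that omitting the point of an essential clause leaves a cover of squared radius $25+\delta^2/12$. In particular, such a point coincides with no anchor and with no point of another clause. It is critical because
$$\frac{25+\delta^2/6}{25+\delta^2/12}\geqslant1+\frac{\delta^2}{301}>\Bigl(1+\frac{\delta^2}{700}\Bigr)^2.\qquad\square$$

### 4.2. *A system with many essential clauses*

Fix an integer $t\geqslant1$, and call an element of $[k]^t$ a *word*. We force each $w_j$ to select a word, to append an approximation of it to a record, and to pass the record to $w_{j+1}$. The selection step resembles Megiddo's use of opposite coordinate vectors to force binary choices on two balls [19].

**Records.** The records form a tree of depth $k$, whose root is the empty sequence. A node $\sigma$ of depth $j$ is a sequence of $j$ words, any two of which differ in every position.

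For $j<k$, let $W_\sigma$ be the set of words that differ in every position from every word of $\sigma$. It is a product of $t$ sets of size $k-j$. Choose a maximal subset $C_\sigma\subseteq W_\sigma$ in which distinct words agree in at most $3t/4$ positions. The children of $\sigma$ are the sequences $\sigma T$ with $T\in C_\sigma$.

For an arbitrary word $T$, let $\pi_\sigma(T)$ be a word of $C_\sigma$ nearest to $T$ in Hamming distance. By the triangle inequality,
$$\text{if $T$ agrees with $T'\in C_\sigma$ in more than $7t/8$ positions, then }\pi_\sigma(T)=T'. \tag{4}$$

**Lemma 6.** *The tree has at least $(k!)^{t/8}$ leaves.*

**Proof.** We use the Gilbert–Varshamov argument. Let $\sigma$ have depth $k-q$, where $q\geqslant1$. Let $Z$ count the positions in which a uniformly random word of $W_\sigma$ agrees with a fixed word of $C_\sigma$. Then
$$\Pr[Z>3t/4]\leqslant q^{-3t/4}\,\mathbb E[q^Z]=q^{-3t/4}(2-1/q)^t\leqslant q^{-t/8}.$$
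The last step uses $2-1/q\leqslant q^{5/8}$, which is checked directly for $q\leqslant3$ and follows from $4^{5/8}>2$ otherwise. By maximality, every word of $W_\sigma$ agrees with some word of $C_\sigma$ in more than $3t/4$ positions. So $|C_\sigma|\geqslant q^{t/8}$. Multiplying over $q=1,\ldots,k$ proves the lemma. □

**Clauses.** Let $U$ have an orthonormal basis consisting of vectors $e_{i,a}$, for $i\in[t]$ and $a\in[k]$, and a vector $g_\sigma$ for each node $\sigma$. For a word $T$, put
$$x_T=\frac1{\sqrt t}\sum_{i=1}^te_{i,T_i}.$$
Then $\langle x_T,x_{T'}\rangle$ is the fraction of positions in which $T$ and $T'$ agree. The system has four families of clauses.

**(A)** For all $i$ and $a$: $\ \langle e_{i,a},w_j\rangle\geqslant1/\sqrt t$ for at least one $j$.

**(B)** For all $j$, $i$ and $a\ne a'$: $\ \langle e_{i,a}+e_{i,a'},w_j\rangle\leqslant1/\sqrt t$.

**(C)** For every $j\in[k]$, every node $\sigma$ of depth $j-1$ and every word $T$, with $\tau$ the child $\sigma\pi_\sigma(T)$:
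$$\langle g_\sigma+x_T+g_\tau,\ w_j\rangle\leqslant15/8.$$

**(D)** For every node $\sigma$, of depth $j$: $\ \langle g_\sigma,w_j\rangle\geqslant0$ or $\langle g_\sigma,w_{j+1}\rangle\geqslant1$. The first alternative is omitted for the root, and the second is omitted for the leaves.

Dividing (B) by $-\sqrt2$ and (C) by $-\sqrt3$ turns them into single clauses. So all clauses have the forms allowed in Sec. 4.1.

**Lemma 7.** *The system is $\delta$-infeasible for $\delta=1/(40\sqrt t)$.*

**Proof.** Suppose that $w_1,\ldots,w_k$ satisfy the clauses with lowered thresholds. Say that $j$ *selects* the symbol $a$ in position $i$ if $\langle e_{i,a},w_j\rangle\geqslant1/\sqrt t-\delta$. By (A), all $k$ symbols are selected in each position. By (B), no $j$ selects two symbols in one position, since
$$2(1/\sqrt t-\delta)>1/\sqrt t+\sqrt2\,\delta.$$
So each $j$ selects exactly one symbol in each position. These symbols form a word $T^j$ with $\langle x_{T^j},w_j\rangle\geqslant1-\delta\sqrt t$.

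Suppose that a node $\sigma$ of depth $j-1$ satisfies $\langle g_\sigma,w_j\rangle\geqslant1-\delta$. By (D), the root does so for $j=1$. Applying (C) to $\sigma$ and $T^j$ gives a child $\tau$ with
$$\langle g_\tau,w_j\rangle\leqslant-\tfrac18+(1+\sqrt3+\sqrt t)\,\delta<-\delta,$$
because $(2+\sqrt3+\sqrt t)\delta\leqslant(3+\sqrt3)/40<1/8$. If $j<k$, clause (D) for $\tau$ gives $\langle g_\tau,w_{j+1}\rangle\geqslant1-\delta$, and we continue from $\tau$. If $j=k$, that clause is violated. □

**Lemma 8.** *Clause (D) of every leaf is essential.*

**Proof.** Let $(T^1,\ldots,T^k)$ be a leaf, and let $\sigma_j$ be its prefix of length $j$. Put
$$w_j=x_{T^j}+g_{\sigma_{j-1}}-\tfrac18g_{\sigma_j}.$$
Then $|w_j|^2<3$. In each position the $k$ words have distinct symbols, so (A) holds. Each word has only one symbol in each position, so (B) holds.

Consider a clause (C). If $\sigma\ne\sigma_{j-1}$, its left side is at most 1. If $\sigma=\sigma_{j-1}$ and $\pi_\sigma(T)=T^j$, it is at most $1+1-1/8$. If $\sigma=\sigma_{j-1}$ and $\pi_\sigma(T)\ne T^j$, it is at most $1+7/8$ by (4).

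Finally, consider (D) for a node $\sigma$ of depth $j$. If $\sigma\ne\sigma_j$, then $j\geqslant1$ and $\langle g_\sigma,w_j\rangle=0$. If $\sigma=\sigma_j$ and $j<k$, then $\langle g_\sigma,w_{j+1}\rangle=1$. Only the clause of the chosen leaf is left unsatisfied. □

**Theorem 2.** *There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds for all $k\geqslant2$, $0<\varepsilon\leqslant\varepsilon_0$ and $d\geqslant C\varepsilon^{-3}k\log k$. Every $(1+\varepsilon)$-approximation algorithm for the $k$-center problem in $\mathbb R^d$ with $p$ passes and $s$ bits has*
$$ps=\Omega\bigl(k^{ck/\varepsilon}\bigr),$$
*even on streams of length $k^{O(k/\varepsilon)}$. Moreover, some finite set in $\mathbb R^d$ has no $\varepsilon$-certificate with fewer than $k^{ck/\varepsilon}$ points.*

**Proof.** Take $\varepsilon_0=1/(3\cdot700\cdot1600)$ and $t=\lfloor\varepsilon_0/\varepsilon\rfloor$, so that $t\geqslant\varepsilon_0/(2\varepsilon)$. The value of $\delta$ in Lemma 7 satisfies
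$$1+\delta^2/700\geqslant1+3\varepsilon\geqslant(1+\varepsilon)^2.$$
The system has $k^{O(kt)}$ clauses. By Lemmas 5–8, there is a set of $k^{O(kt)}$ points in which at least
$$(k!)^{t/8}\geqslant k^{kt/16}\geqslant k^{\varepsilon_0k/(32\varepsilon)}$$
points are $(1+\varepsilon)^2$-critical. Apply Lemma 2 with $\eta=\varepsilon$, and then Lemma 1. □

### 4.3. *The matching upper bound*

The following procedure and its recurrence are those of [3, 5]. We include the analysis to show that the points found on all branches together form a certificate.

**Algorithm** BranchFarthest
*Input.* A stream $P$ with first point $p_1$, and $0<\varepsilon\leqslant1$
*Output.* At most $k$ centers and a radius

1. Create a root labeled $(\{p_1\},\emptyset,\ldots,\emptyset)$, and set $D\leftarrow k\lceil2/\varepsilon\rceil$.
2. **for** each node $v$, labeled $(S_1,\ldots,S_k)$
3. &emsp;Let $Z_v$ consist of the centers of the smallest enclosing balls of the nonempty $S_j$.
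4. &emsp;Find a point $q_v\in P$ farthest from $Z_v$, and let $\rho_v$ be its distance from $Z_v$.
5. &emsp;**if** $v$ has depth less than $D$, create $k$ children, adding $q_v$ to $S_j$ in the $j$-th child.
6. **return** a pair $(Z_v,\rho_v)$ with the smallest $\rho_v$.

**Theorem 3.** *Every finite Euclidean set has an $\varepsilon$-certificate of size $k^{O(k/\varepsilon)}$. A $(1+\varepsilon)$-approximation can be computed deterministically with $O(k/\varepsilon)$ passes and $k^{O(k/\varepsilon)}d$ words, or with $k^{O(k/\varepsilon)}$ passes and $\operatorname{poly}(k,d,1/\varepsilon)$ words.*

**Proof.** Let $\rho$ be the returned radius, and let $K$ consist of $p_1$ and all the points $q_v$. Clearly $r_k(P)\leqslant\rho$ and $|K|=k^{O(k/\varepsilon)}$. We show that $\rho\leqslant(1+\varepsilon)r_k(K)$. We may assume $\rho>0$.

Fix an optimal partition of $K$ with $p_1$ in its first part, and follow the branch that agrees with it. Along this branch, some $S_j$ receives at least $\lceil2/\varepsilon\rceil+1$ points. Let $R_i$ be its radius after it has received $i$ points. We claim that $R_i\geqslant\rho(i-1)/(i+1)$.

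This holds for $i=1$. The next point has distance at least $\rho$ from the current center of $S_j$. So either $R_{i+1}\geqslant\rho$, or the center moves by at least $\rho-R_{i+1}>0$. In the second case, (1) gives $R_{i+1}^2\geqslant R_i^2+(\rho-R_{i+1})^2$, and hence
$$R_{i+1}\geqslant\frac{\rho^2+R_i^2}{2\rho}\geqslant\rho\,\frac{i^2+1}{(i+1)^2}\geqslant\rho\,\frac{i}{i+2}.$$
This proves the claim. Taking $i=\lceil2/\varepsilon\rceil+1$ yields $r_k(K)\geqslant\rho/(1+\varepsilon)$.

Processing one level of the tree per pass gives the first pair of resource bounds. Processing one node per pass, in depth-first order, gives the second. □

**Corollary 1.** *Let $h(k,\varepsilon)$ be the least integer $h$ with the following property in every dimension: if every subset of at most $h$ points of a finite set can be covered by $k$ unit balls, then the whole set can be covered by $k$ balls of radius $1+\varepsilon$. For $k\geqslant2$ and $\varepsilon\leqslant\varepsilon_0$, we have $h(k,\varepsilon)=k^{\Theta(k/\varepsilon)}$.*

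**Proof.** For the upper bound, apply the hypothesis to a certificate from Theorem 3. For the lower bound, take the set $P$ of Theorem 2, with its $N$ critical points. Scale it so that the maximum of $r_k(P\setminus\{q\})$ over these points $q$ is 1. Then $r_k(P)>1+\varepsilon$. But any set of fewer than $N$ points omits a critical point, and so can be covered by $k$ unit balls. □

**Remarks.** The proof of Lemma 1 applies to arbitrary two-party protocols, so Theorems 1 and 2 also bound the communication needed to cluster a set divided between two machines.

For fixed $\varepsilon\leqslant\varepsilon_0$, the lower bound extends to every dimension $d$ above a constant. Use the largest $k'\leqslant k$ that Theorem 2 allows in dimension $d$, and add $k-k'$ distant isolated points. This gives $ps\geqslant2^{\Omega(\min\{d,\ k\log k\})}$. Hence the better of Zarrabi-Zadeh's algorithm [20] and BranchFarthest is optimal, up to the constant in the exponent and a factor polynomial in $k$ and $d$.

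## 5. Extension to Larger Factors in a Single Pass

As in [1], we reduce from the *index problem*. Alice holds a subset of an $N$-element set, and Bob must decide whether it contains his element. With one message from Alice and error at most $1/3$, this takes $\Omega(N)$ bits [17]. In our reduction, Bob ties down every center far from the point he asks about, while all other points remain covered.

**Lemma 9.** *Fix $a\geqslant1$ and $0=\rho_0<\rho_1<\cdots<\rho_t=1$, and put $\delta_i=(\rho_i^2-\rho_{i-1}^2)^{1/2}$. Suppose that*
$$(a-\delta_i)^2+(a-\rho_i)^2\leqslant\Bigl(1+\sqrt{1-\rho_{i-1}^2}\Bigr)^2\qquad(i=1,\ldots,t). \tag{5}$$
*Then, for each fixed $\alpha<a/\sqrt2$, a single-pass $\alpha$-approximation algorithm needs $\Omega(k^{t+1})$ bits in dimension $O(\log k)$.*

**Proof.** Let $m=\lfloor k/(t+1)\rfloor+1$. Take $m$ complete $m$-ary trees of height $t$, where leaves have height 0. We identify their nodes with points. Place the roots at mutual distance at least 10, and assign orthonormal vectors $f_v$ to the other nodes. If $v$ is a child of a node $u$ of height $i$, put $v=u+\delta_if_v$. Then every leaf below a node of height $i$ is at distance $\rho_i$ from that node.

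Alice inserts her subset of the $m^{t+1}$ leaves. Bob holds a leaf $q$. Let $u_i$ be its ancestor of height $i$, and let $n_i$ be the unit vector $(q-u_i)/\rho_i$. For each $i\in[t]$ and each child $v$ of $u_i$ that is not on the path to $q$, Bob inserts
$$y_v=q+a(f_v-n_i).$$
Each of these vectors $f_v$ is orthogonal to all of $n_1,\ldots,n_t$. Bob also inserts the roots of the other $m-1$ trees. He has now inserted $(t+1)(m-1)\leqslant k$ points, and he adds distant isolated points to make the total $k$.

Suppose that Alice inserted $q$. We have $|y_v-q|^2=2a^2$, and for distinct $v,v'$ with parents $u_i,u_{i'}$,
$$|y_v-y_{v'}|^2=a^2\bigl(2+|n_i-n_{i'}|^2\bigr)\geqslant2a^2.$$
Condition (5) for $i=1$ gives $a\leqslant1+\sqrt2$. So these points are within distance 5 of their own root, and at distance at least $5>\sqrt2a$ from the other roots. The stream therefore has $k+1$ points at mutual distance at least $\sqrt2a$, and its radius is at least $a/\sqrt2$.

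Suppose that Alice did not insert $q$. Use one unit ball for each other tree and each isolated point. Every remaining leaf in the stream lies in the subtree of one of the nodes $v$ above. If $v$ has parent $u_i$, then
$$y_v-v=(a-\delta_i)f_v-(a-\rho_i)n_i.$$
This vector is orthogonal to $x-v$ for each leaf $x$ of the subtree. By (5), its length is at most $1+\gamma$, where $\gamma=(1-\rho_{i-1}^2)^{1/2}$. Choose a center on the segment from $v$ to $y_v$, within distance $\gamma$ of $v$ and distance 1 of $y_v$. Its unit ball contains $y_v$ and all leaves of the subtree, since $\gamma^2+\rho_{i-1}^2=1$. We have used one ball for each of Bob's points, so the radius is at most 1.

Over all inputs, only $k^{O(1)}$ different points occur. Apply Lemma 2 to all of them, with a constant $\eta$ such that $\alpha(1+\eta)<a/\sqrt2$. The state of the algorithm after Alice's points then solves the index problem with $N=m^{t+1}$. □

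**Theorem 4.** *In dimension $O(\log k)$, a single-pass algorithm for the $k$-center problem needs $\Omega(k^2)$ bits for any fixed factor below $1+1/\sqrt2$, needs $\Omega(k^3)$ bits for factor $1.47$, and needs $\Omega(k^{10})$ bits for factor $1.22$.*

**Proof.** We apply Lemma 9 three times. For $t=1$ and $a=1+\sqrt2$, condition (5) holds with equality.

For $t=2$, take $a=2.08>1.47\sqrt2$ and $\rho_1^2=0.45$. The left sides of (5) are below $3.98$ and $2.96$, and the right sides are at least $4$ and $3.03$.

For $t=9$, take $a=1.726>1.22\sqrt2$ and the values in Table 2. □

Table 2. Verification of (5) for $a=1.726$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho_i^2$ | 0.10 | 0.18 | 0.26 | 0.34 | 0.42 | 0.51 | 0.61 | 0.74 | 1 |
| Left side, at most | 3.98 | 3.78 | 3.57 | 3.39 | 3.25 | 3.06 | 2.881 | 2.62 | 2.01 |
| Right side, at least | 4 | 3.79 | 3.63 | 3.46 | 3.28 | 3.10 | 2.89 | 2.63 | 2.27 |

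## 6. Conclusions

For $k\geqslant2$, the quantity $k^{\Theta(k/\varepsilon)}$ governs the $(1+\varepsilon)$-approximation of high-dimensional $k$-center in three senses: the product of passes and space, two-party communication, and certificate size. Accurate clustering of a stream with polynomial resources therefore does require $k$ to be small.

Our exponential bounds reach only factor $1.03$, while polynomial space suffices for factor $2+\varepsilon$. We have not determined where the transition occurs. For a single pass and factors above $2/\sqrt e$, our bounds are polynomial in $k$, and we do not know whether some such factor needs superpolynomial space. For space nearly linear in $k$, the best single-pass factor lies between $1+1/\sqrt2$ and $2$, and its value remains open.
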